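# Singular Values of Update Histories Determine the Cost of Aggregation in High-Dimensional Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), a server trains several models on one pool of clients and cannot afford to collect every update. Existing samplers minimize variance one round at a time. We ask how much uplink is needed to reproduce the full-participation updates of a whole run, as measured by total squared error. We assume that clients compute and store all their updates, that inner products among a client's own updates are reported for free, and that budgets are averaged over the run.

For any prescribed inner products, the optimal worst-case trade-off between bits and error is an explicit function of the singular values of each client's update history. The formula is exact for unbiased protocols as the dimension grows. It also bounds biased, interactive protocols that know the future, up to a correction that is negligible when clients have comparable bandwidth prices and many vectors are sent per model and round.

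We then give an online sampler, MMFL-SpecVR. On histories fixed in advance and in high dimension, its coded version is within a factor 2 of the formula. The factor tends to $\sqrt2$ when all singular values are small, and no online protocol improves on $\sqrt2$. When updates react to earlier estimates, as they do in training, the coded version is within a factor 3 with high probability. A sampling version with extra scalar reports loses a logarithmic factor in uploads. The lower bounds concern aggregation, not end-to-end optimization.

## 1 Introduction

In federated learning (FL), clients keep their data and send model updates to a server. One device often takes part in several such tasks, a setting called multi-model FL [1]. The tasks compete for the same uplink, so the server must decide whose updates to collect for which model.

Zhang et al. [2] make this decision by minimizing the variance of an unbiased aggregate in each round. Their sampler GVR selects clients in proportion to update norms. LVR replaces norms with losses, and GVR\* also uses each client's last uploaded (stale) update. All three are judged by how close they come to full participation.

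That work asks how to measure a client's importance and how to keep training unbiased. It leaves open how close *any* method can come to full participation with a given uplink. We answer this for the aggregation error of a whole run. A client's importance turns out to depend on all its updates together, through the singular values of the matrix that has them as columns.

### 1.1 Research Challenges

**A benchmark beyond one round.** GVR is optimal within one family of estimators and one round. A general protocol may reuse every past upload, quantize, interact, accept bias, or code several models jointly. A useful lower bound must cover all of these.

**An unknown future.** The value of uploading a direction depends on how often that direction will recur. A client does not know this when it has to decide.

**Feedback from training.** Reusing uploads makes errors persist across rounds. These errors move the model and therefore influence later updates. An analysis of fixed sequences does not rule out their amplification.

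### 1.2 Our Contributions

All results use the model of Section 3.

1. We **determine the optimal cost of aggregation** in high dimension, in the worst case over histories with given Gram matrices (Theorem 1). Up to an explicit correction term, the lower bound covers every protocol.

2. We propose **MMFL-SpecVR**, which needs no knowledge of future updates (Section 4). On fixed histories in high dimension, its coded version is within a factor 2 of the optimal formula. For small singular values it attains the best possible online factor, $\sqrt2$ (Theorems 2 and 3).

3. We show that **unbiasedness in every round is expensive** (Theorem 4). On random-walk histories at participation rate $\rho$, independent samplers such as GVR, LVR and GVR\* have error larger than that of SpecVR by a factor $\Omega\big(1/(\rho\ln^2(1/\rho))\big)$.

4. We prove **closed-loop guarantees**, in which updates depend arbitrarily on the past (Theorem 5). The coded version needs high dimension. The sampling version needs extra scalar reports and logarithmically more uploads.

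5. We translate the results to **heterogeneous budgets**, averaged over the run (Corollary 7).

All proofs are in the Supplementary Material.

## 2 Related Work

**Client Sampling and Stale Updates.** Norm-proportional sampling was developed for one model in [3] and for MMFL in [2]. FedVARP [4] uses the last uploaded update as a control variate. FedSteer [5] represents updates by least squares in a subspace of cached updates, which is close in form to our projected version. Recursive and nested estimators [6, 7] give up unbiasedness in every round to obtain better worst-case convergence rates. These works do not identify the least cost of a given update history.

**Distributed Mean Estimation.** The one-round minimax rate is known up to constants [8]. Stored vectors [9], side information [10] and linear prediction from past gradients [11] have been used to exploit temporal correlation. We are not aware of an earlier online scheme with a matching multi-round lower bound for every Gram matrix.

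**Rate–Distortion and Low-Rank Approximation.** The closest results are those of Derpich et al. [12, 13]. They find the rate–distortion function of one Gaussian source when the error must be uncorrelated with the source, and achieve it causally when the covariance is known. Our function $\phi$ is the Lagrangian form of theirs. Optimal unbiased low-rank approximation of a known matrix likewise samples singular components [14, 15, 16]. What is new here is the lower bound for sums over many clients without unbiasedness, the online protocol for unknown histories, and the closed-loop analysis.

We borrow several tools:

- the shifted target in the lower bounds of [15, 16];
- a shared Gaussian component, as in the CEO problem [17, 18];
- the matrix square root of AdaGrad [19];
- online leverage scores [20];
- exact channel simulation [21].

## 3 System Model

### 3.1 Problem Formulation

There are $N$ clients, $S$ models with $D$ parameters each, and $T$ rounds. As in [2], $d_{i,s}$ is client $i$'s share of the data for model $s$, and $U_{i,s}^\tau$ is its local update in round $\tau$. Write

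$$u_{i,s}^\tau=d_{i,s}U_{i,s}^\tau,\qquad g_s^\tau=\sum_{i=1}^N u_{i,s}^\tau .$$

Full participation would apply $g_s^\tau$. We make no assumption on the losses or the local solver.

The **history** of the pair $(i,s)$ is the matrix $\mathbf U_{i,s}=[u_{i,s}^1,\dots,u_{i,s}^T]$. Its Gram matrix is $\mathbf U_{i,s}^\top\mathbf U_{i,s}$, and its singular values are $\sigma_{i,s,1}\ge\dots\ge\sigma_{i,s,T}$.

Histories are **fixed** if they do not depend on the protocol's execution. They are **closed-loop** if each update may depend on everything that happened in earlier rounds.

### 3.2 Aggregation Procedure

A protocol repeats three steps.

**Reports.** Each client reports the inner products of its new update with itself and with its earlier updates for the same model. Like the norm reports in GVR, these scalars are free. Their number does not depend on $D$.

**Uploads.** Clients send prefix-free bit strings. The transcript so far determines who speaks next. Interaction, shared randomness and downlink messages are free.

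**Aggregation.** The server outputs an estimate $\hat g_s^\tau$ for each model.

This describes an **online** protocol. In a **clairvoyant** protocol, each client holds its whole history from the start and all Gram matrices are public. A protocol is **unbiased** if $\mathbb E\hat g_s^\tau=g_s^\tau$ on all fixed histories. This is weaker than unbiasedness conditional on the past, which [2] requires.

Define the error and the load of client $i$ by

$$\mathcal E=\sum_{s,\tau}\|\hat g_s^\tau-g_s^\tau\|^2,\qquad R_i=\frac{2\ln 2}{D}\times(\text{bits sent by client }i).$$

One unit of load is about $0.72$ bits per coordinate of one vector. Each client has a threshold $\theta_i>0$, whose square is the price of its bandwidth. The **cost** is

$$\mathcal C=\mathcal E+\sum_i\theta_i^2R_i .$$

Section 6 replaces prices with budgets.

### 3.3 Optimal Cost Analysis

Let

$$\phi_\theta(\sigma)=\inf_{0<p<1}\Big\{\Big(\frac1p-1\Big)\sigma^2+\theta^2\ln\frac1{1-p}\Big\},\qquad \Phi=\sum_{i,s,j}\phi_{\theta_i}(\sigma_{i,s,j}).$$

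We call

$$\psi_i=\sum_{s,j}\ln\Big(1+\frac{\sigma_{i,s,j}}{\theta_i}\Big)$$

the **importance** of client $i$, and set $\Psi=\sum_i\theta_i^2\psi_i$. Section A shows that

$$2\Psi\le\Phi\le\tfrac52\Psi. \tag{1}$$

Throughout, $\bar\theta=\max_i\theta_i$ and $\omega=ST(T+1)\ln(64D)/D$.

**Theorem 1 (Optimal cost).** *Let $D>T$, and fix any positive semidefinite $T\times T$ matrices as the Gram matrices.*

*(a) There is a distribution on fixed histories with these Gram matrices under which every clairvoyant protocol satisfies*

$$\mathbb E\,\mathcal C\ge\Big(1-\frac{2T}D\Big)\Phi-2\bar\theta\sqrt{ST\,\Phi}.$$

*(b) There is such a distribution under which every unbiased clairvoyant protocol satisfies $\mathbb E\,\mathcal C\ge(1-2T/D)\Phi$.*

*(c) An unbiased clairvoyant protocol achieves $\mathbb E\,\mathcal C\le(1+1/D)\Phi+\omega\sum_i\theta_i^2$ on all histories with these Gram matrices.*

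**Interpretation:** The term $(1/p-1)\sigma^2$ is the variance minimized by GVR, with a singular value in place of an update norm. For small singular values, $\theta_i\psi_i$ is approximately the sum of the nuclear norms of client $i$'s histories. Thus $T$ equal updates of norm one count as $\sqrt T$, whereas $T$ orthonormal updates count as $T$.

The correction in (a) is negligible when $\Phi\gg ST\bar\theta^2$. With equal prices, this means that the optimal protocol sends many units of load per model and round. In that regime, bias, interaction and coding across models give no first-order worst-case gain.

## 4 Spectral Variance-Reduced Client Sampling

### 4.1 The MMFL-SpecVR Protocol

The protocol runs separately for each pair $(i,s)$, so we drop these indices. The client cuts its history into *pieces*. The server keeps a noisy copy of each piece and writes the current update as a combination of them.

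**Forming pieces.** In round $\tau$, compute

$$M^\tau=\theta^{-2}\sum_{r\le\tau}u^r(u^r)^\top,\qquad Q^\tau=M^\tau+(2M^\tau)^{1/2},$$

with $Q^0=0$. The square root is operator monotone [22], so $Q^\tau-Q^{\tau-1}\succeq0$. Write this increment as a sum of at most $\tau$ nonzero terms $v_kv_k^\top$. Use a fixed rule in the Gram–Schmidt basis of the history. Number the pieces $v_k$ consecutively across rounds, and let $Q_k=\sum_{l\le k}v_lv_l^\top$.

**Prediction.** Let $y_l$ be the server's copy of $v_l$. For piece $k$, put

$$b_k=(I+Q_{k-1})^{-1}v_k,\qquad \ell_k=v_k^\top b_k,\qquad h_k=\sum_{l<k}(v_l^\top b_k)\,y_l .$$

**Upload.** There are two versions.

- *Sampled.* With probability $p_k=\ell_k/(1+\ell_k)$, the client uploads $v_k$ and the server sets $y_k=h_k+(v_k-h_k)/p_k$. Otherwise $y_k=h_k$.
- *Coded.* The client uses Lemma 8 to give the server $y_k\sim\mathcal N(v_k,I/D)$.

**Aggregation.** Summing over all pieces so far, the server forms

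$$\hat u^\tau=\sum_k\big(v_k^\top(Q^\tau)^{+}u^\tau\big)\,y_k,\qquad \hat g_s^\tau=\sum_i\hat u_{i,s}^\tau ,$$

where $^+$ denotes the pseudoinverse. Every scalar coefficient above is a function of the reports, so the server can compute it.

**Remark 1 (Relation to GVR and GVR\*).** The sampled rule is the stale-update rule of [4, 2], applied to pieces instead of raw updates. If a client's updates are mutually orthogonal, the pieces are multiples of them and $h_k=0$. Small updates are then sampled with probability about $\sqrt2\|u^\tau\|/\theta$, as in GVR.

### 4.2 Guarantees for Fixed Histories

**Theorem 2 (Online aggregation).** *On fixed histories, both versions are unbiased and satisfy $\mathbb E\,\mathcal E\le2\Psi$. Below, $o(1)$ refers to $D\to\infty$ with the Gram matrices and thresholds fixed.*

*(a) In the sampled version, client $i$ uploads at most $2\psi_i$ vectors in expectation.*

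*(b) In the coded version, $\mathbb ER_i\le2(1+1/D)\psi_i+\omega$, and $\mathbb E\,\mathcal C\le2\Phi+o(1)$. If every $\sigma_{i,s,j}\le\epsilon\theta_i$ with $\epsilon\le1$, then $\mathbb E\,\mathcal C\le(\sqrt2+3\epsilon)\Phi+o(1)$.*

*(c) An unbiased modification of the sampled version uses on average $(\frac12+o(1))D$ bits per upload and has $\mathbb E\,\mathcal C\le(1+2\ln2)\Phi+o(1)$.*

Some loss is unavoidable when the future is unknown.

**Theorem 3 (Price of an unknown future).** *Let $S=1$ and $\theta_i=1$. For every $c<\sqrt2$ and $\epsilon>0$, there are $N$ and $T$ such that the following holds for all large $D$. Every online protocol has $\mathbb E\,\mathcal C>c\,\Phi$ on some fixed histories whose singular values are at most $\epsilon$.*

### 4.3 Comparing SpecVR with Per-Round Unbiased Sampling

Call a sampler **per-round unbiased** if it has the following form. Given the past, clients upload their current updates independently, with probabilities $p_i^\tau>0$. The server estimates $u_i^\tau$ by

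$$h_i^\tau+\frac{\mathbb 1\{i\text{ uploads}\}}{p_i^\tau}\,(u_i^\tau-h_i^\tau),$$

where $h_i^\tau$ lies in the span of client $i$'s earlier uploads. Both $p_i^\tau$ and $h_i^\tau$ may be chosen with knowledge of all histories. This class contains GVR, LVR and GVR\*, as well as any reweighting of a client's stale updates.

**Theorem 4 (Separation).** *Let $S=1$, $D\ge T$ and $1/T\le\rho\le1/4$. Allow $\rho NT$ vector uploads in expectation.*

*(a) Suppose $u_i^\tau=e_{i,1}+\dots+e_{i,\tau}$, where $e_{i,1},\dots,e_{i,T}$ are orthonormal. Every per-round unbiased sampler has $\mathbb E\,\mathcal E\ge NT/(108\rho^2)$.*

*(b) Suppose the histories are fixed and $\|u_i^\tau-u_i^r\|^2\le|\tau-r|$, with $u_i^0=0$. This includes the histories in (a). Sampled SpecVR with $\theta_i=40\rho^{-1}\ln(1/\rho)$ meets the budget and has $\mathbb E\,\mathcal E=O(NT\rho^{-1}\ln^2(1/\rho))$.*

## 5 Guarantees Under Training Feedback

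In training, the server sets $w_s^{\tau+1}=w_s^\tau-\hat g_s^\tau$, so histories are closed-loop. The coded version needs no change. Its noise vectors are nearly orthonormal in high dimension, so no adaptive choice of coefficients can align them.

Sampling errors need not have this property. We therefore define a third version. Fix $\delta\in(0,1)$, and let

$$n=NT(T+1)/2,\qquad \kappa=\ln(1+nS/\delta).$$

In the **projected** version, piece $v_k$ is uploaded exactly with probability $\min\{1,2\kappa\ell_k\}$. The server outputs the orthogonal projection of $g_s^\tau$ onto the span of all pieces uploaded so far for model $s$.

To compute this projection, the server broadcasts those pieces, and clients report their inner products with the current update. These reports are additional to those of Section 3.2. They contain far fewer numbers than the uploads when $D\gg NT$.

**Theorem 5 (Closed-loop aggregation).** *Let the histories be closed-loop, and evaluate $\psi_i$, $\Psi$ and $\Phi$ on the realized histories.*

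*(a) Let $\nu=1+\big(\sqrt n+\sqrt{2\ln(S/\delta)}\big)/\sqrt D$. Let $\bar R_i$ be the load with each message length replaced by its conditional expectation given the past, so that $\mathbb E\bar R_i=\mathbb ER_i$. With probability at least $1-\delta$, the coded version satisfies*

$$\mathcal E\le2\nu^2\Psi,\qquad \bar R_i\le2(1+\nu^2)(1+1/D)\psi_i+\omega\quad\text{for all }i.$$

*In particular, on this event $\mathcal E+\sum_i\theta_i^2\bar R_i\le(3+o(1))\Phi+o(1)$ as $D\to\infty$ with $N,S,T,\delta$ and the thresholds fixed.*

*(b) In every dimension, the projected version satisfies $\mathcal E\le2\Psi$ with probability at least $1-\delta$. On every run, client $i$'s upload probabilities sum to at most $(4\kappa+2)\psi_i$.*

We do not claim unbiasedness in closed loop. The next corollary shows that feedback does not inflate the singular values enough to make these bounds vacuous.

**Corollary 6 (Convergence).** *Let $S=1$ and $F=\frac1N\sum_if_i$, with each $f_i$ being $L$-smooth. Take $d_{i,1}=1/N$ and $U_i^\tau=\nabla f_i(w^\tau)/L$. Suppose $F(w^1)-\inf F\le\Delta$, $\|\nabla f_i(w^1)\|\le G$ and $0<\epsilon^2\le L\Delta$. Let $T=\lceil4L\Delta/\epsilon^2\rceil$.*

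*For a suitable common threshold, the projected version makes $\tilde O(N+\sqrt N L\Delta/\epsilon^2)$ uploads in expectation. With probability at least $1-\delta$, it achieves $\frac1T\sum_\tau\|\nabla F(w^\tau)\|^2\le\epsilon^2$. The notation $\tilde O$ hides logarithms of $N$, $T$, $1/\delta$ and $2+G/\sqrt{L\Delta}$.*

Up to logarithms, this upload count equals the gradient complexity of PAGE [6]. It is not a new rate. It shows that a single guarantee covers both that worst case and the easier histories of Theorem 4.

## 6 Heterogeneous Communication Budgets

In [2], client $i$ handles at most $B_i$ tasks per round, and the server collects $m$ updates per round in expectation. We use the time-averaged analogue, with $B_i>0$ and $0<m<\sum_iB_i$. Fix Gram matrices under which every client has a nonzero history. A protocol is **feasible** if, on all histories with these Gram matrices,

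$$\mathbb ER_i\le B_iT\ \text{ for all }i,\qquad \sum_i\mathbb ER_i\le mT .$$

Regard $\psi_i$ as a function of the threshold. It decreases continuously from $\infty$ to $0$. Choose $\vartheta_i$ and then $\theta_0$ so that

$$\psi_i(\vartheta_i)=2B_iT,\qquad \theta_i=\max\{\theta_0,\vartheta_i\},\qquad \sum_i\psi_i(\theta_i)=2mT. \tag{2}$$

As in the closed-form solution of [2], unsaturated clients share a common level, and each saturated client is held at its own limit.

**Corollary 7 (Budgets).** *Let $D\ge8T$, and evaluate $\Psi$ at the thresholds (2).*

*(a) Every feasible unbiased clairvoyant protocol has worst-case expected error at least $\Psi$. If $\Psi\ge40ST\bar\theta^2$, every feasible clairvoyant protocol has worst-case expected error at least $\Psi/2$. This condition holds when no client is saturated and $m\ge20S$.*

*(b) On fixed histories, coded SpecVR with thresholds $\theta_i/2$ has $\mathbb E\,\mathcal E\le\Psi$. As $D\to\infty$, it is feasible for budgets $(8+o(1))B_i$ and $(8+o(1))m$.*

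The thresholds (2) depend on the singular values. The protocol is online once these $N$ numbers are supplied. We do not address learning them.

## 7 Conclusion

For high-dimensional models, the worst-case cost of reproducing full participation is governed by the singular values of the clients' update histories. Online sampling comes within a constant factor of this cost on fixed histories. Under training feedback, coding retains a constant factor, and sampling with extra reports loses a logarithm in uploads.

These results concern communication only. As with GVR, every client computes every update, and here each client also stores its history. The encoder of Lemma 8 can take exponential time, although the sampled and projected versions with exact uploads use only standard linear algebra. Budgets hold on average rather than in each round. Theorem 1 does not prevent a different optimizer from producing cheaper histories. We report no experiments.

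## Supplementary Material

### A. Preliminaries

Substituting $q=p/(1-p)$ gives

$$\phi_\theta(\sigma)=\inf_{q>0}\{\sigma^2/q+\theta^2\ln(1+q)\}. \tag{3}$$

To prove (1), scale so that $\theta=1$. Cauchy–Schwarz and $z\ge1+\ln z$ give

$$\frac{\sigma^2}q+1\ge\frac{(1+\sigma)^2}{1+q}\ge1+2\ln(1+\sigma)-\ln(1+q).$$

Hence $\phi_1(\sigma)\ge2\ln(1+\sigma)$. For the upper bound, take $q=2\sigma+\sigma^2$ and use $\sigma/(2+\sigma)\le\frac12\ln(1+\sigma)$. Taking $q=\sigma$ also gives $\phi_1(\sigma)\le2\sigma$.

**Lemma 8 (Gaussian channel).** *Suppose the client knows $v$, and both parties know $h$ and $\ell>0$. With fresh shared randomness, one prefix-free message gives the server $y\sim\mathcal N(v,I/D)$, at expected load at most*

$$\Big(1+\frac1D\Big)\Big[\ln(1+\ell)+\frac{\|v-h\|^2-\ell}{1+\ell}\Big]+\frac{2\ln(64D)}D .$$

*Proof.* We use the Poisson functional representation [21, proof of Theorem 1]. For distributions $\mathsf P\ll\mathsf Q$, it selects an index $J$ in a shared sequence of samples from $\mathsf Q$. The selected sample has law exactly $\mathsf P$, and

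$$\mathbb E\log_2J\le \mathrm{KL}(\mathsf P\|\mathsf Q)/\ln2+e^{-1}\log_2e+1,$$

with KL in nats. The Shannon code for weights proportional to $j^{-1-1/D}$ has length at most $(1+1/D)\log_2J+\log_2D+2$. The expected length is therefore at most $(1+1/D)\mathrm{KL}/\ln2+\log_2D+6$.

Take $\mathsf P=\mathcal N(v,I/D)$ and $\mathsf Q=\mathcal N(h,(1+\ell)I/D)$. Then $\mathrm{KL}$ equals $D/2$ times the bracket. ∎

### B. Proof of Theorem 1

Assume $\Phi>0$ and that expected loads are finite, since otherwise (a) and (b) are trivial. Matrix norms in this section are Frobenius norms.

**Step 1: The histories.** Write each Gram matrix as $V_{i,s}\Sigma_{i,s}^2V_{i,s}^\top$, with $V_{i,s}$ orthogonal and $\Sigma_{i,s}=\mathrm{diag}(\sigma_{i,s,j})$. Define $\beta_{i,s,j}\in(0,\theta_i]$ by

$$\beta(\beta+\sigma)=\theta_i^2,$$

and let $\Lambda_{i,s}=\mathrm{diag}(\beta_{i,s,j})$. Fix $\alpha>0$, and set $t=\alpha^{-1}\max\beta_{i,s,j}\le\bar\theta/\alpha$.

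Let $\Theta_s$ and $\Xi_{i,s}$ be independent $D\times T$ matrices with independent $\mathcal N(0,1/D)$ entries. Put

$$X_{i,s}=\Xi_{i,s}+t^{-1}\Theta_sV_{i,s}\Lambda_{i,s},\qquad \mathbf U_{i,s}=O_{i,s}\Sigma_{i,s}V_{i,s}^\top,$$

where $O_{i,s}$ is obtained from $X_{i,s}$ by Gram–Schmidt. These histories have the prescribed Gram matrices.

Let $\Theta=(\Theta_s)_s$ and $X_i=(X_{i,s})_s$. Let $\Pi$ be the transcript together with the shared and server randomness. We need two standard properties.

First, the $X_i$ are independent given $\Theta$, and the probability of a transcript factors over clients. Hence they are also independent given $(\Theta,\Pi)$.

Second, in nats,

$$I(X_i;\Pi\mid\Theta)\le\tfrac D2\,\mathbb ER_i. \tag{4}$$

To see this, condition also on the other clients' inputs and on all randomness except client $i$'s. These are independent of $X_i$ given $\Theta$, so the information does not decrease. The transcript is then determined by the concatenation of client $i$'s messages. These concatenations form a prefix-free set, so their entropy in bits is at most their expected length.

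**Step 2: Separating the clients.** Define

$$Z_s=t\Theta_s-\sum_i\Xi_{i,s}\Lambda_{i,s}V_{i,s}^\top .$$

The covariance between a row of $Z_s$ and the same row of $X_{i,s}$ is $(V_{i,s}\Lambda_{i,s}-V_{i,s}\Lambda_{i,s})/D=0$. All other covariances between the $Z$'s and $X$'s vanish too. By joint Gaussianity, the centered matrices $Z_s$ are independent of all inputs, and hence of the errors.

Let $\mathbf g_s$ and $\hat{\mathbf g}_s$ have columns $g_s^\tau$ and $\hat g_s^\tau$. Then

$$\mathbb E\,\mathcal E=\sum_s\mathbb E\|\mathbf g_s-Z_s-\hat{\mathbf g}_s\|^2-t^2ST-\sum_{i,s,j}\beta_{i,s,j}^2. \tag{5}$$

Put $Y_{i,s}=O_{i,s}\Sigma_{i,s}+X_{i,s}\Lambda_{i,s}$. The matrix inside the norm equals $\sum_iY_{i,s}V_{i,s}^\top$ plus a function of $(\Theta,\Pi)$. Write $\mathrm{mmse}(y\mid\cdot)=\mathbb E\|y-\mathbb E[y\mid\cdot]\|^2$. Conditional independence gives

$$\mathbb E\,\mathcal E\ge\sum_{i,s,j}\big[\mathrm{mmse}(y_{i,s,j}\mid\Theta,\Pi)-\beta_{i,s,j}^2\big]-t^2ST, \tag{6}$$

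where $y_{i,s,j}$ is column $j$ of $Y_{i,s}$.

**Step 3: One column.** Order the columns of $X_i$ lexicographically by $(s,j)$. Fix one column $x$, and drop its indices. Let $\mathcal F$ consist of $\Theta$ and the earlier columns of $X_i$, and set

$$r=\tfrac2D\,I(x;\Pi\mid\mathcal F).$$

By the chain rule and (4), the values $r$ of client $i$ sum to at most $\mathbb ER_i$.

Given $\mathcal F$, the vector $x$ is Gaussian with covariance $I/D$. Moreover,

$$y=\beta x+\sigma\frac{Px}{\|Px\|},$$

where $P$ is an $\mathcal F$-measurable orthogonal projector of rank $D-j+1$. This map is injective on $\{Px\ne0\}$. Its derivative is $\beta$ on $\ker P$ and along $Px$, and is $\beta+\sigma/\|Px\|$ in the other $D-j$ directions. The differential entropy of $y$ is therefore

$$h(y\mid\mathcal F,\Pi)=\frac D2\ln\frac{2\pi e}D-\frac D2r+D\ln\beta+(D-j)\,\mathbb E\ln\Big(1+\frac\sigma{\beta\|Px\|}\Big).$$

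We have $\mathbb E\|Px\|\le\sqrt{1+\alpha^2}$, and $z\mapsto\ln(1+c/z)$ is convex and decreasing. Also, $\ln(1+c/z)\ge z^{-1}\ln(1+c)$ for $z\ge1$. The last term is thus at least $D\gamma\ln(1+\sigma/\beta)$, where

$$\gamma=\frac{1-T/D}{\sqrt{1+\alpha^2}} .$$

The Gaussian maximum-entropy inequality says that $\mathrm{mmse}(y\mid\mathcal F,\Pi)\ge\frac D{2\pi e}e^{2h(y\mid\mathcal F,\Pi)/D}$. Removing conditioning can only increase the mmse. Using $\beta^2(1+\sigma/\beta)=\theta_i^2$ and $e^z\ge1+z$, we obtain

$$\mathrm{mmse}(y\mid\Theta,\Pi)\ge\theta_i^2e^{-r}(1+\sigma/\beta)^{2\gamma-1}\ge\theta_i^2\big[1-r+(2\gamma-1)\ln(1+\sigma/\beta)\big].$$

Suppose $2\gamma-1\ge0$. Since $\theta_i^2-\beta^2=\beta\sigma$ and $2\gamma-1\le1$,

$$\mathrm{mmse}(y\mid\Theta,\Pi)-\beta^2+\theta_i^2r\ge(2\gamma-1)\big[\beta\sigma+\theta_i^2\ln(1+\sigma/\beta)\big]\ge(2\gamma-1)\phi_{\theta_i}(\sigma).$$

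The last step is (3) at $q=\sigma/\beta$, and is trivial when $\sigma=0$.

**Step 4: Summation.** We have $2\gamma-1\ge1-2T/D-\alpha^2$. Summing in (6) gives

$$\mathbb E\,\mathcal C\ge(1-2T/D-\alpha^2)\Phi-ST\bar\theta^2/\alpha^2. \tag{7}$$

If $2\gamma-1<0$, the right side is negative, so (7) still holds. Choosing $\alpha^2=\bar\theta\sqrt{ST/\Phi}$ proves (a).

For (b), omit $\Theta$. Thus $X_{i,s}=\Xi_{i,s}$ and $Z_s=-\sum_i\Xi_{i,s}\Lambda_{i,s}V_{i,s}^\top$. Now $Z_s$ is a function of the inputs, and the error has conditional mean zero given them. Hence (5) holds without the term $t^2ST$. The remaining steps apply with $\alpha=0$.

For (c), let $o_j$ be a left singular vector with $\sigma_j>0$, and let $q_j$ attain the infimum in (3). Send $\sqrt{q_j}\,o_j$ by Lemma 8, with $h=0$ and $\ell=q_j$. The server divides by $\sqrt{q_j}$ and substitutes the result for $o_j$ in the singular value decomposition. The noises are independent and centered. This direction therefore contributes error $\sigma_j^2/q_j$ and expected load at most $(1+1/D)\ln(1+q_j)+2\ln(64D)/D$. Summing proves (c). ∎

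### C. Proof of Theorem 2

**Lemma 9 (Accounting).** *For every history, with $x_j=\sigma_j/\theta$,*

$$\sum_k\ln(1+\ell_k)=\sum_j\ln(1+\sqrt2x_j+x_j^2)\le2\sum_j\ln(1+x_j), \tag{8}$$

$$\sum_\tau(u^\tau)^\top(Q^\tau)^+u^\tau\le2\theta^2\sum_j\ln(1+x_j/\sqrt2). \tag{9}$$

*Proof.* The matrix determinant lemma gives $\det(I+Q_k)=(1+\ell_k)\det(I+Q_{k-1})$. The nonzero eigenvalues of $M^T$ are the nonzero $x_j^2$. This proves (8).

Let $H(z)=2\ln(1+\sqrt{z/2})$. It is concave, with $H(0)=0$ and $H'(z)=1/(z+\sqrt{2z})$. Hence $\operatorname{tr}H(\cdot)$ is concave on positive semidefinite matrices. Restrict to the range of $M^\tau$, where $H'(M^\tau)=(Q^\tau)^{-1}$. The tangent inequality at $M^\tau$ gives

$$\theta^{-2}(u^\tau)^\top(Q^\tau)^+u^\tau\le\operatorname{tr}H(M^\tau)-\operatorname{tr}H(M^{\tau-1}).$$

Summing over $\tau$ proves (9). ∎

Put $\xi_k=y_k-v_k$ and $c_k=v_k^\top(Q^\tau)^+u^\tau$. We have $Q_{k-1}b_k=v_k-b_k$, and $u^\tau$ lies in the range of $Q^\tau$. The following identities therefore hold on every run:

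$$v_k-h_k=b_k-\sum_{l<k}(v_l^\top b_k)\xi_l,\qquad \|b_k\|^2+\sum_{l<k}(v_l^\top b_k)^2=\ell_k, \tag{10}$$

$$\hat u^\tau-u^\tau=\sum_kc_k\xi_k,\qquad \sum_kc_k^2=(u^\tau)^\top(Q^\tau)^+u^\tau. \tag{11}$$

On fixed histories, the coefficients are deterministic. In both versions, the $\xi_k$ are martingale differences and are independent across clients.

We claim that $\mathbb E\|\xi_k\|^2=1$. If this holds for all $l<k$, then (10) gives

$$\mathbb E\|v_k-h_k\|^2=\ell_k. \tag{12}$$

In the sampled version, it follows that $\mathbb E\|\xi_k\|^2=(1/p_k-1)\ell_k=1$. In the coded version, the claim holds by construction. Unbiasedness and $\mathbb E\,\mathcal E\le2\Psi$ now follow from (11) and (9).

**(a)** Use $p_k\le\ln(1+\ell_k)$ and (8).

**(b)** By (12), the bracket in Lemma 8 has mean $\ln(1+\ell_k)$. Each client has at most $ST(T+1)/2$ pieces, so (8) gives the load bound. The cost is at most $4\Psi+o(1)\le2\Phi+o(1)$.

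More precisely, by (8) and (9), a singular value $\sigma=x\theta$ contributes at most $\theta^2(2\sqrt2x+x^2)+o(1)$ to the cost. It contributes at least $2\theta^2x/(1+x)$ to $\Phi$. For $x\le\epsilon\le1$, the ratio is at most $(\sqrt2+x/2)(1+x)\le\sqrt2+3\epsilon$.

**(c)** Replace each piece $v$ by $\lceil\|v\|^2\rceil$ copies of $v/\sqrt{\lceil\|v\|^2\rceil}$. Then $\ell_k\le1$, and (8)–(11) still hold. Upload with probability $p_k=2\ell_k/(1+\ell_k)$, using a shared coin.

On an upload, apply Lemma 8 to $(v_k-h_k)/\sqrt{\ell_k}$, with $h=0$ and $\ell=1$. If the result is $z$, set $y_k=h_k+\sqrt{\ell_k}\,z/p_k$. Without an upload, set $y_k=h_k$.

The noise is again conditionally centered. Inductively, (12) holds and $\mathbb E\|\xi_k\|^2=2\ell_k/p_k-\ell_k=1$. Each upload has mean load at most $\ln2+o(1)$, and client $i$ makes at most $4\psi_i$ uploads in expectation. The cost is at most $(2+4\ln2)\Psi+o(1)$, and (1) completes the proof. ∎

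### D. Proof of Theorem 3

Consider the distribution in Section B for one round, with all norms equal to $a$ and a common threshold $\lambda$. Its directions $o_i$ are the normalizations of $\Xi_i+\alpha\Theta$. Their law does not depend on $a$ or $\lambda$.

Draw these directions once. Independently draw $J\in\{1,\dots,T\}$ with $\Pr(J\ge\tau)=W_\tau=\tau^{-1/2}$, and let $\pi_\tau=\Pr(J=\tau)$. Set $u_i^\tau=a\,o_i$ for $\tau\le J$, and $u_i^\tau=0$ afterwards.

An online protocol behaves identically through round $\tau$ for all values $J\ge\tau$. Conditional on $J\ge\tau$, let $E_\tau$ be its expected error in round $\tau$. Let $L_\tau$ be its expected total load through that round.

The first $\tau$ rounds form a protocol for the single sum $a\sum_io_i$. Hence (7) gives, for every $\lambda>0$,

$$E_\tau+\lambda^2L_\tau\ge(1-2/D-\alpha^2)N\phi_\lambda(a)-\lambda^2/\alpha^2 .$$

Take $\lambda_\tau^2=\pi_\tau/W_\tau$. Then

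$$\mathbb E\,\mathcal C\ge\sum_\tau(W_\tau E_\tau+\pi_\tau L_\tau)\ge(1-2/D-\alpha^2)N\sum_\tau W_\tau\phi_{\lambda_\tau}(a)-\alpha^{-2}.$$

Each history has the single nonzero singular value $a\sqrt J$. Thus $\mathbb E\Phi\le2Na\sum_\tau\pi_\tau\sqrt\tau$. Also, $\phi_\lambda(a)\ge2\lambda^2\ln(1+a/\lambda)\sim2\lambda a$ as $a\to0$.

For fixed $T$, choose $a$ and $\alpha$ small, and then $N$ and $D$ large. This makes $\mathbb E\,\mathcal C/\mathbb E\Phi$ exceed any given number below

$$\frac{\sum_\tau\sqrt{\pi_\tau W_\tau}}{\sum_\tau\pi_\tau\sqrt\tau}=\frac{2^{-1/2}\ln T+O(1)}{2^{-1}\ln T+O(1)} .$$

Here we used $\pi_\tau=\frac12\tau^{-3/2}+O(\tau^{-5/2})$ for $\tau<T$, and $\pi_T=T^{-1/2}$. The ratio tends to $\sqrt2$. Choose $T$ large first, and require $a\sqrt T\le\epsilon$. Some history in the support then has $\mathbb E\,\mathcal C>c\,\Phi$. ∎

### E. Proof of Theorem 4

**(a)** Let $a_i^\tau$ be $\tau$ minus the round of client $i$'s last earlier upload, with that round taken as $0$ if there is none. Then $\|u_i^\tau-h_i^\tau\|^2\ge a_i^\tau$.

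Let $\sum'$ range over pairs $(i,\tau)$ with $p_i^\tau\le1/2$. Independence gives $\mathbb E\,\mathcal E\ge\frac12\mathbb E\sum' a_i^\tau/p_i^\tau$. By Cauchy–Schwarz and the budget,

$$\Big(\mathbb E\sum\nolimits'\sqrt{a_i^\tau}\Big)^2\le2\rho NT\;\mathbb E\,\mathcal E. \tag{13}$$

Mark a pair if $p_i^\tau>1/2$ or if an upload occurs. The number $k$ of marked pairs satisfies $\mathbb Ek\le2\rho NT$. The unmarked pairs form at most $k+N$ runs of consecutive rounds.

A run of length $l$ contributes at least $\sum_{r\le l}\sqrt r\ge\frac23l^{3/2}$. By convexity,

$$\sum\nolimits'\sqrt{a_i^\tau}\ge\frac23\,\frac{(NT-k)^{3/2}}{\sqrt{k+N}} .$$

The right side is convex and decreasing in $k$. Apply Jensen's inequality, with $N\le\rho NT$ and $\rho\le1/4$. The left side of (13) is then at least $(NT)^2/(54\rho)$, which proves (a).

**(b)** Split the rounds into at most $k$ blocks of length at most $\lceil T/k\rceil$. Replace each column of a history by the first column of its block. The result has rank at most $k$. If its squared Frobenius error is $\varepsilon_k$, the Eckart–Young theorem gives

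$$\sigma_{2k}^2\le\varepsilon_k/k. \tag{14}$$

Here $\varepsilon_k\le T^2/k$ and $\sigma_1\le T$, so $\sigma_j\le3T/j$ for all $j$. Consequently,

$$\psi_i\le\int_0^T\ln\Big(1+\frac{3T}{\theta z}\Big)dz\le\frac{3T}\theta\big(1+\ln(1+\theta/3)\big).$$

For the stated threshold, $\ln(1+\theta/3)\le\ln40+2\ln(1/\rho)$. Since $\rho\le1/4$, this gives $2\psi_i\le\rho T$. Theorem 2 now gives the budget and $\mathbb E\,\mathcal E\le\theta^2\rho NT$. ∎

### F. Proof of Theorem 5

Fix a model, and process its pieces one at a time across all clients. There are at most $n$ of them. Each piece is determined before its own fresh randomness is drawn.

**(a)** Conditional on the past, each noise vector has law $\mathcal N(0,I/D)$. Pad the list to length $n$ with independent vectors of this law. The result is a $D\times n$ matrix with independent $\mathcal N(0,1/D)$ entries.

Its operator norm exceeds $1+(\sqrt n+z)/\sqrt D$ with probability at most $e^{-z^2/2}$ [23, Theorem II.13]. With probability at least $1-\delta$, the norm is therefore at most $\nu$ for all models.

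On this event, $\|\sum_kc_k\xi_k\|^2\le\nu^2\sum_kc_k^2$ for *all* coefficient vectors, including adaptively chosen ones. Apply this to (11), summed over clients. Together with (9), it gives $\mathcal E\le2\nu^2\Psi$.

By (10) and Cauchy–Schwarz, we also have $\|v_k-h_k\|^2\le(1+\nu^2)\ell_k$. The bracket in Lemma 8 is then at most

$$\ln(1+\ell_k)+\frac{\nu^2\ell_k}{1+\ell_k}\le(1+\nu^2)\ln(1+\ell_k).$$

Equation (8) gives the load bound. The final assertion follows from $\nu\to1$ and $6\Psi\le3\Phi$.

**(b)** The bound on upload probabilities follows from (8) and

$$\min\{1,2\kappa\ell\}\le(2\kappa+1)\frac\ell{1+\ell}\le(2\kappa+1)\ln(1+\ell).$$

For the error, let $Q_{(i)}$ be the sum of $vv^\top$ over client $i$'s processed pieces, whether uploaded or not. Let $P$ project onto the orthogonal complement of all uploaded pieces. Define

$$A=P\Big(\sum_iQ_{(i)}\Big)P,\qquad \Gamma=\operatorname{tr}(e^{\kappa A}-I)\ge0 .$$

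We show that $\|A\|_{\rm op}\le1$ throughout, with high probability.

Suppose this bound currently holds. Let the next piece be $v$, from client $i$, with score $\ell$ and upload probability $p$. Put $w=Pv$. If $w=0$, nothing changes. Otherwise,

$$\|w\|^2=w^\top v\le\sqrt{w^\top(I+Q_{(i)})w}\,\sqrt\ell\le\sqrt{2\ell}\,\|w\| .$$

Thus $x=\kappa\|w\|^2$ satisfies $p\ge\min\{1,x\}$. Let $\hat w=w/\|w\|$ and $z=\hat w^\top e^{\kappa A}\hat w$. There are two cases.

- If $v$ is not uploaded, $A$ becomes $A+ww^\top$. The Golden–Thompson inequality $\operatorname{tr}e^{B+C}\le\operatorname{tr}(e^Be^C)$ for symmetric matrices [22] shows that $\Gamma$ increases by at most $(e^x-1)z$.

- If $v$ is uploaded, $A$ becomes $A'=(I-\hat w\hat w^\top)A(I-\hat w\hat w^\top)$. Let $\{a_l\}$ be an orthonormal eigenbasis of $A'$ on $\hat w^\perp$. By Jensen's inequality,

$$\operatorname{tr}e^{\kappa A'}=1+\sum_le^{\kappa a_l^\top Aa_l}\le1+\sum_la_l^\top e^{\kappa A}a_l=1+\operatorname{tr}e^{\kappa A}-z .$$

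Since $(1-p)e^x\le1$, the expected change in $\Gamma$ is at most

$$(1-p)(e^x-1)z+p(1-z)=p+z\big((1-p)e^x-1\big)\le1 .$$

Stop when $\|A\|_{\rm op}>1$ or when the pieces run out. The stopped value of $\Gamma$ has mean at most $n$. In the first case it exceeds $e^\kappa-1=nS/\delta$. By Markov's inequality and a union bound, no model stops in that way, with probability at least $1-\delta$.

On this event, consider the end of round $\tau$. The error vector is $w=Pg^\tau$. Two applications of Cauchy–Schwarz give

$$\|w\|^2=\sum_iw^\top u_i^\tau\le\sqrt{w^\top Aw}\,\Big(\sum_i(u_i^\tau)^\top(Q_i^\tau)^+u_i^\tau\Big)^{1/2}.$$

Hence $\|w\|^2\le\sum_i(u_i^\tau)^\top(Q_i^\tau)^+u_i^\tau$. Summing over rounds and models with (9) proves $\mathcal E\le2\Psi$. ∎

### G. Proofs of the Corollaries

**Corollary 6.** Here $g^\tau=\nabla F(w^\tau)/L$, and $\hat g^\tau$ is an orthogonal projection of it. Smoothness gives $F(w^{\tau+1})\le F(w^\tau)-\frac L2\|\hat g^\tau\|^2$. On every run, therefore,

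$$\sum_\tau\|\hat g^\tau\|^2\le a^2:=2\Delta/L,\qquad \sum_\tau\|\nabla F(w^\tau)\|^2\le2L\Delta+L^2\mathcal E .$$

It suffices to ensure $\mathcal E\le a^2$.

Each client's squared increments $\|u_i^{\tau+1}-u_i^\tau\|^2$ sum to at most $a^2/N^2$. By Cauchy–Schwarz within blocks, the approximation used in (14) has $\varepsilon_k\le(T/k)^2a^2/N^2$. It follows that

$$\sigma_j\le\frac{Ta}N\Big(\frac3j\Big)^{3/2}\quad(j\ge2),\qquad \frac{\sigma_1}a\le T+G\sqrt{\frac T{L\Delta}} .$$

Take $\theta=a/\sqrt{2Z}$, where $Z$ is to be chosen. Since $\int_0^\infty\ln(1+z^{-3/2})\,dz<\infty$,

$$\sum_i\psi_i\le N\ln\Big(1+\sqrt{2Z}\big(T+G\sqrt{T/(L\Delta)}\big)\Big)+O\big(N^{1/3}T^{2/3}Z^{1/3}\big).$$

Some deterministic $Z=\tilde O(N+\sqrt N\,T)$ makes the right side at most $Z$. Theorem 5(b) then gives at most $(4\kappa+2)Z$ expected uploads. It also gives $\mathcal E\le2\theta^2Z=a^2$ with probability at least $1-\delta$. ∎

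**Corollary 7.** If $\theta_i>\theta_0$, then $\psi_i(\theta_i)=2B_iT$. Every feasible protocol therefore satisfies

$$\sum_i\theta_i^2\,\mathbb ER_i\le\theta_0^2mT+\sum_i(\theta_i^2-\theta_0^2)B_iT=\Psi/2 .$$

By (1) and $D\ge8T$, we have $(1-2T/D)\Phi\ge\frac32\Psi$. Theorem 1(b) thus gives $\mathbb E\,\mathcal E\ge\Psi$ for unbiased protocols.

If $\Psi\ge40ST\bar\theta^2$, then (1) also gives $2\bar\theta\sqrt{ST\Phi}\le\Psi/2$. Theorem 1(a) then gives $\mathbb E\,\mathcal E\ge\Psi/2$ for all protocols. When no client is saturated, $\Psi=2mT\bar\theta^2$, so $m\ge20S$ suffices.

For (b), use $\psi_i(\theta_i/2)\le2\psi_i(\theta_i)$ in Theorem 2. The expected error is at most $\Psi$. The expected load of client $i$ is at most $4\psi_i(\theta_i)+o(1)$, and (2) gives the stated budgets. ∎

## References

[1] N. Bhuyan, S. Moharir, G. Joshi. Multi-model federated learning with provable guarantees. VALUETOOLS, 2022.

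[2] H. Zhang, Z. Gong, Z. Li, M. Siew, C. Joe-Wong, R. El-Azouzi. Towards optimal heterogeneous client sampling in multi-model federated learning. Presentation, September 2024; arXiv:2504.05138.

[3] W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. TMLR, 2022.

[4] D. Jhunjhunwala et al. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.

[5] H. Zhang, C. Figueiredo Pereira, M. Siew, X. Liu, C. Joe-Wong, R. El-Azouzi. FedSteer: Taming extreme gradient staleness in federated learning with corrective projections and caching. arXiv:2606.10124.

[6] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[7] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[8] A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

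[9] D. Jhunjhunwala, A. Mallick, A. Gadhikar, S. Kadhe, G. Joshi. Leveraging spatial and temporal correlations in sparsified mean estimation. NeurIPS, 2021.

[10] P. Mayekar, S. Jha, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators for distributed mean estimation with side information and optimization. arXiv:2011.12160.

[11] A. Edin, Z. Chen, M. Kieffer, M. Johansson. Temporal predictive coding for gradient compression in distributed learning. arXiv:2410.02478.

[12] M. S. Derpich, J. Østergaard, G. C. Goodwin. The quadratic Gaussian rate-distortion function for source uncorrelated distortions. Data Compression Conference, 2008.

[13] M. S. Derpich, J. Østergaard, D. E. Quevedo. Achieving the quadratic Gaussian rate-distortion function for source uncorrelated distortions. arXiv:0801.1718.

[14] H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. NeurIPS, 2018.

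[15] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML, 2019.

[16] L. P. Barnes, S. Cameron, B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647.

[17] Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. IEEE Transactions on Information Theory, 1998.

[18] A. B. Wagner, S. Tavildar, P. Viswanath. Rate region of the quadratic Gaussian two-encoder source-coding problem. IEEE Transactions on Information Theory, 2008.

[19] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[20] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[21] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Transactions on Information Theory, 2018.

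[22] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[23] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
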